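\documentclass[letterpaper,10pt]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\besov}{\mathcal{B}^s_{r,q}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\calclayout

\begin{document}

\title[High-frequency limits of needlet $U$-statistics]{A short proof of the high-frequency central limit theorem for nondegenerate Poisson needlet $U$-statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bourguin and Durastanti stated two Wasserstein rates for the normal approximation of Poisson $U$-statistics of order $n$ built from needlets on a compact manifold, when the density of the process lies in a Besov space $\besov$. We derive both rates from one Lyapunov-type inequality. Its proof combines Stein's equation with a telescoping sum and uses no multiple integrals or contractions. As in the original proof, the density is bounded and bounded away from zero. We need $r\ge 3n-4$, where that proof uses exponents up to $4n-4$. The first rate also needs a nondegenerate first projection, and the second needs a condition on the needlet window that is automatic when $n$ is even or when $n$ and the dimension are both at least two. The last three conditions are missing from the original statement, and we show by examples that none of them can be omitted.
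\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivations and overview of the literature}
Needlets are wavelets localized both in space and in frequency. They were constructed on spheres in \cite{NPW} and on compact homogeneous manifolds in \cite{GP}. Linear and quadratic needlet statistics of a Poisson process were shown to be asymptotically normal, with rates, in \cite{DMP,BDMP}. Bourguin and Durastanti \cite[Theorem 1.2]{BD} treated $U$-statistics of any order and expressed the rate in terms of the Besov regularity of the density. (We use the numbering of the arXiv version of \cite{BD}.)

Their proof, the only one we know, starts from the chaos expansion of \cite{RS} and applies the contraction bound of \cite{LRP}. That bound rests on the Stein--Malliavin inequality of \cite{PSTU} and on the product formula for multiple Poisson integrals. One then estimates a four-parameter family of contraction norms, each a quadruple sum over needlets, decides which chaos dominates, and finds the largest term in each regime.

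The proof given here needs none of this. Mecke's formula and the telescoping identity behind $a^n-b^n=(a-b)\sum_p a^{p-1}b^{n-p}$ give an explicit integration by parts formula for the statistic. Inserting it in Stein's equation leaves two integrals, and both are bounded by the same sum over needlets. The only other probabilistic input is the Fock space formula for a covariance \cite{LP}. No normal approximation theorem is quoted.

The general strategy is not new. Integration by parts followed by a Taylor expansion in Stein's equation is the method of \cite{PSTU}. Controlling the resulting term by second differences is the idea of the second-order Poincar\'e inequalities \cite{Ch,LPS}, refined in \cite{Tr,TY}. Our contribution is the direct implementation for these statistics, the resulting inequality (Theorem \ref{thm:lyap}), and a corrected treatment of the variance.

\subsection{Framework and main results}
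Let $\M$ be a compact connected homogeneous Riemannian manifold of dimension $d$. Let $\psi_{j,k}$, $1\le k\le K_j$, be the needlets of level $j$, with scale parameter $B>1$ and window $b$ (see Subsection \ref{sub:needlets}). Let $N_t$ be a Poisson random measure on $\M$ with control $\mu_t(dx)=R_tf(x)\,dx$, where $f$ is a probability density and $t=t(j)$. Put
\[
h_j=\sum_{k}\psi_{j,k}^{\otimes n},\qquad
U_j=\sum_{(x_1,\dots,x_n)\in N^n_{t,\neq}}h_j(x_1,\dots,x_n),\qquad
\widetilde U_j=\frac{U_j-\E U_j}{\sqrt{\Var U_j}},
\]
where $N^n_{t,\neq}$ is the set of $n$-tuples of distinct points of $N_t$. Put also
\[
\beta_{j,k}=\int_\M\psi_{j,k}f\,dx,\qquad
\chi_j=\sum_k\beta_{j,k}^{n-1}\psi_{j,k},\qquad
\theta_j=R_tB^{-j(2s+d)} .
\]
The function $\chi_j$ is the first projection of $h_j$. We write $x_j\lesssim y_j$ if $x_j\le Cy_j$ for some constant $C$ and all large $j$, and $x_j\asymp y_j$ if this holds in both directions. The letter $Z$ denotes a standard normal variable, and $d_W$ is the Wasserstein distance. We use two nondegeneracy conditions:
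\begin{gather}
\norm{\chi_j}_{L^2(\M)}\gtrsim B^{jd/2}B^{-j(n-1)(s+d/2)};\tag{N}\label{N}\\
\text{there are }\omega_1,\dots,\omega_n\in\R^d\text{ with }\textstyle\sum_i\omega_i=0\text{ and }b(|\omega_i|)>0\text{ for all }i.\tag{W}\label{W}
\end{gather}
For $n\ge2$, condition \eqref{W} is automatic unless $d=1$ and $n$ is odd: take pairs of opposite vectors, or the vertices of a regular $n$-gon.

\begin{theorem}\label{thm:main}
Let $n\ge2$, $s\ge0$ and $r\ge3n-4$. Let $f\in\besov$ be bounded and bounded away from zero.
\begin{enumerate}
\item[(i)] If $R_tB^{-j(2s+d)}\to\infty$ and \eqref{N} holds, then
\[
d_W(\widetilde U_j,Z)\lesssim R_t^{-1/2}B^{js}.
\]
For even $n$, condition \eqref{N} holds as soon as $\sum_k\beta_{j,k}^2\gtrsim B^{-2js}$.
\item[(ii)] If $R_tB^{-j(2s+d)}=O(1)$, $R_tB^{-jd}\to\infty$ and \eqref{W} holds, then
\[
d_W(\widetilde U_j,Z)\lesssim B^{-jd/2}.
\]
\end{enumerate}
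In both cases $\widetilde U_j$ converges in distribution to $Z$.
\end{theorem}

Remark \ref{rem:low} removes the restriction on $r$ when $n=2$, and treats $n=1$ under \eqref{N}.

\begin{remark}[Relation to the original statement]\label{rem:hyp}
The regimes and the rates are those of \cite[Theorem 1.2]{BD}. That statement assumes only $f\in\besov$, and in this generality the rates are false. Section \ref{sec:comp} shows that none of \eqref{N}, \eqref{W} and the restriction on $r$ can be omitted.

The proof in \cite{BD} does use further assumptions. It takes $f$ bounded below (Lemma 5.1 there) and above (Proposition 5.4). It applies the coefficient estimate \eqref{eq:besov} with exponents up to $4n-4$ (Proposition 5.5), and it also uses that estimate as a lower bound (Lemma 5.1). For even $n$, Theorem \ref{thm:main} needs no more than this. The same is true of part (ii) for odd $n\ge3$ when $d\ge2$. In the remaining cases, \eqref{N} and \eqref{W} supply variance bounds that are asserted in \cite[Lemma 5.1]{BD} but can fail, along with the theorem, even under those assumptions.

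We do not discuss the fixed-sample variant \cite[Theorem 1.4]{BD}.
\end{remark}

\subsection{Plan of the paper}
Section \ref{sec:prel} states the standard facts we use. Section \ref{sec:main} proves the general inequality and deduces Theorem \ref{thm:main}, with the help of three short lemmas proved in Section \ref{sec:aux}. Section \ref{sec:comp} contains comparisons and counterexamples and is not needed for the proof.

\section{Preliminaries}\label{sec:prel}

\subsection{Poisson random measures}
Let $N$ be a Poisson random measure with finite non-atomic control $\mu$. For a functional $G=G(N)$, write $D_xG=G(N+\delta_x)-G(N)$ and $\norm{G}_p=(\E|G|^p)^{1/p}$. In Section \ref{sec:main} every functional is bounded by a polynomial in the number of points, so all integrability conditions hold. Mecke's formula \cite[(2.11)]{LP} is
\begin{equation}\label{eq:mecke}
\E\sum_{x\in N}H(x,N)=\int\E H(x,N+\delta_x)\,\mu(dx).
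\end{equation}
The Fock space formula \cite[Theorem 1.1]{LP} states that, for square-integrable $F$ and $G$,
\begin{equation}\label{eq:fock}
\E[FG]=\sum_{p\ge0}\frac1{p!}\langle\E D^pF,\E D^pG\rangle_{L^2(\mu^p)},
\end{equation}
where $D^p$ is the iterated difference and the term $p=0$ is $\E F\,\E G$. Singling out one variable gives
\[
\Cov(F,G)=\int\sum_{p\ge0}\frac1{(p+1)!}\langle\E D^pD_yF,\E D^pD_yG\rangle_{L^2(\mu^p)}\,\mu(dy).
\]
By the Cauchy--Schwarz inequality and \eqref{eq:fock} applied to $D_yF$ and to $D_yG$,
\begin{equation}\label{eq:cov}
|\Cov(F,G)|\le\int\norm{D_yF}_2\norm{D_yG}_2\,\mu(dy).
\end{equation}

\subsection{Stein's bound}
By definition, $d_W(W,Z)$ is the supremum of $|\E h(W)-\E h(Z)|$ over $1$-Lipschitz functions $h$. Solving Stein's equation \cite[Lemma 2.4]{CGS} gives
\begin{equation}\label{eq:stein}
d_W(W,Z)\le\sup_g|\E[Wg(W)-g'(W)]|,
\end{equation}
where $g$ ranges over the $C^1$ functions such that $|g'|\le1$ and $g'$ is $2$-Lipschitz.

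\subsection{Needlets on compact manifolds}\label{sub:needlets}
Let $(u_i)$ be a real orthonormal basis of eigenfunctions of the Laplacian on $\M$, with eigenvalues $\ell_i\ge0$. (The Casimir operator used in \cite{GP} is the Laplace--Beltrami operator of an invariant metric, so it is covered.) The window $b\ge0$ is smooth, not identically zero, and supported in $[B^{-1},B]$. Set
\[
\Psi_j(x,y)=\sum_ib(B^{-j}\sqrt{\ell_i})\,u_i(x)u_i(y),\qquad
\psi_{j,k}=\sqrt{\lambda_{j,k}}\,\Psi_j(\cdot,\xi_{j,k}).
\]
The cubature points $\xi_{j,k}$ are $cB^{-j}$-separated, their number is $K_j\asymp B^{jd}$, and their weights satisfy $\lambda_{j,k}\asymp B^{-jd}$ uniformly in $k$ \cite{GP}. Let $A_j(x,y)=\int\Psi_j(x,z)\Psi_j(z,y)\,dz$, which is the same kernel with $b^2$ in place of $b$. The localization estimate \cite[Lemma 4.1]{GM} gives
\begin{equation}\label{eq:loc}
|\Psi_j(x,y)|+|A_j(x,y)|\le CB^{jd}\bigl(1+B^jd_\M(x,y)\bigr)^{-d-1}.
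\end{equation}
Summing over the separated points, or integrating, we get
\begin{equation}\label{eq:needlet}
\sup_x\sum_k|\psi_{j,k}(x)|\le CB^{jd/2},\qquad
\max_k\int_\M|\psi_{j,k}|\,dx\le CB^{-jd/2}.
\end{equation}

The pointwise Weyl law (\cite[Theorem 4.4]{Ho}, see also \cite[Section 1.2]{CH}) states that
\[
\sum_{\ell_i\le\tau^2}u_i(x)u_i(\exp_xv)=(2\pi)^{-d}\int_{|\omega|\le\tau}e^{\mathrm i\langle v,\omega\rangle}d\omega+O(\tau^{d-1}),
\]
uniformly for $x\in\M$ and bounded $\tau|v|$. Integrating against $-\frac{d}{d\tau}b^2(B^{-j}\tau)$ gives, uniformly for $x\in\M$ and bounded $v$,
\begin{equation}\label{eq:weyl}
B^{-jd}A_j\bigl(x,\exp_x(B^{-j}v)\bigr)\longrightarrow\Phi(v):=(2\pi)^{-d}\int_{\R^d}b^2(|\omega|)e^{\mathrm i\langle v,\omega\rangle}d\omega .
\end{equation}
At $v=0$ this yields the familiar estimate $\norm{\psi_{j,k}}_{L^2(\M)}\asymp1$. For even $n$ we use \eqref{eq:weyl} only through that estimate.

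\subsection{Besov spaces on compact manifolds}
Let $\mathcal H_j$ be the span of the $u_i$ with $\ell_i\le B^{2j}$, and let $E_j(f,r)$ be the distance in $L^r(\M)$ from $f$ to $\mathcal H_j$. A function $f\in L^r(\M)$ belongs to $\besov$ if $(B^{js}E_j(f,r))_{j}\in\ell^q$. In that case $E_j(f,p)\lesssim B^{-js}$ for $1\le p\le r$.

Needlets of level $j$ are orthogonal to $\mathcal H_{j-1}$. For $P\in\mathcal H_{j-1}$, H\"older's inequality therefore gives $|\beta_{j,k}|^p\le\norm{\psi_{j,k}}_{L^1(\M)}^{p-1}\int|f-P|^p|\psi_{j,k}|\,dx$. Summing with \eqref{eq:needlet}, we obtain
\begin{equation}\label{eq:besov}
\sum_k|\beta_{j,k}|^p\lesssim B^{jd}B^{-jp(s+d/2)}\qquad\text{for every finite }p\in[1,r].
\end{equation}

\section{Main results}\label{sec:main}

Both parts of Theorem \ref{thm:main} come from the following inequality, which involves no geometry.

\begin{theorem}\label{thm:lyap}
Let $N$ be a Poisson random measure with finite non-atomic control $\mu$. Let $\phi_1,\dots,\phi_K$ be real measurable functions such that, for some $\varepsilon\in(0,1]$ and $C_0\ge1$,
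\begin{equation}\label{eq:hyp}
\sup_x\sum_k|\phi_k(x)|\le C_0\varepsilon,\qquad\max_k\int|\phi_k|\,d\mu\le C_0/\varepsilon .
\end{equation}
Put $m_k=\int\phi_k\,d\mu$, $w_k=1+|m_k|$, $S_{k,0}=1$ and
\[
S_{k,p}=\sum_{(x_1,\dots,x_p)\in N^p_{\neq}}\phi_k(x_1)\cdots\phi_k(x_p).
\]
If $n\ge2$ and $F=\sum_kS_{k,n}$ has variance $\sigma^2>0$, then
\[
d_W\Bigl(\frac{F-\E F}{\sigma},Z\Bigr)\le\frac{C}{\sigma^3}\sum_kw_k^{3n-4},
\]
where $C$ depends only on $n$ and $C_0$.
\end{theorem}

\begin{proof}
\emph{Step 1: integration by parts.} The definition of $S_{k,p}$ gives, for $p\ge1$,
\begin{equation}\label{eq:rec}
S_{k,p}(N)=\sum_{x\in N}\phi_k(x)S_{k,p-1}(N-\delta_x),\qquad D_xS_{k,p}=p\,\phi_k(x)S_{k,p-1}.
\end{equation}
By \eqref{eq:mecke}, $\E[S_{k,p}G]=\int\phi_k(x)\,\E[S_{k,p-1}(G+D_xG)]\,\mu(dx)$. Equivalently,
\[
\E[(S_{k,p}-m_kS_{k,p-1})G]=\int\phi_k(x)\,\E[S_{k,p-1}D_xG]\,\mu(dx).
\]
Multiply by $m_k^{n-p}$ and sum over $1\le p\le n$ and over $k$. The left side telescopes to $\E[(F-\sum_km_k^n)G]$. Taking $G=1$ shows that $\E F=\sum_km_k^n$, so
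\begin{equation}\label{eq:ibp}
\Cov(F,G)=\int\E[V_xD_xG]\,\mu(dx),\qquad V_x=\sum_k\phi_k(x)\sum_{p=1}^nm_k^{n-p}S_{k,p-1}.
\end{equation}

\emph{Step 2: Stein's equation.} Let $W=(F-\E F)/\sigma$ and $T=\int V_xD_xF\,\mu(dx)$. Then $\E T=\sigma^2$ by \eqref{eq:ibp}. For $g$ as in \eqref{eq:stein},
\[
|D_xg(W)-\sigma^{-1}g'(W)D_xF|\le\sigma^{-2}(D_xF)^2,\qquad|D_yg'(W)|\le2\sigma^{-1}|D_yF|.
\]
The first inequality and \eqref{eq:ibp} with $G=g(W)$ give
\[
|\E[Wg(W)-g'(W)]|\le\sigma^{-2}|\Cov(T,g'(W))|+\sigma^{-3}\int\E[|V_x|(D_xF)^2]\,\mu(dx).
\]
The second inequality and \eqref{eq:cov} then give
\begin{equation}\label{eq:two}
\sigma^3d_W(W,Z)\le2\int\norm{D_yT}_2\norm{D_yF}_2\,\mu(dy)+\int\E[|V_x|(D_xF)^2]\,\mu(dx).
\end{equation}

\emph{Step 3: the two integrals.} Define
\[
a(x)=\sum_kw_k^{n-1}|\phi_k(x)|,\qquad\kappa(x,y)=\sum_kw_k^{n-2}|\phi_k(x)\phi_k(y)|\le C_0\,a(x).
\]
Lemma \ref{lem:mom} states that $\norm{S_{k,p}}_4\le Cw_k^p$ for $p\le n$. Together with \eqref{eq:rec}, it gives
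\begin{equation}\label{eq:diff}
\norm{V_x}_4+\norm{D_xF}_4\le Ca(x),\qquad\norm{D_yV_x}_4+\norm{D_yD_xF}_4\le C\kappa(x,y).
\end{equation}
Since $D(XY)=X\,DY+Y\,DX+DX\,DY$, it follows that $\norm{D_yT}_2\le C\int a(x)\kappa(x,y)\,\mu(dx)$. Hence
\begin{equation}\label{eq:det}
\sigma^3d_W(W,Z)\le C\iint a(x)\kappa(x,y)a(y)\,\mu(dx)\mu(dy)+C\int a^3\,d\mu .
\end{equation}
By \eqref{eq:hyp}, the symmetric matrix $c_{kl}=\int|\phi_k\phi_l|\,d\mu$ has row sums at most $C_0^2$. The double integral equals
\[
\sum_{k,l,i}c_{kl}c_{ki}\,w_k^{n-2}w_l^{n-1}w_i^{n-1}
\le\sum_{k,l,i}c_{kl}c_{ki}\bigl(w_k^{3n-4}+w_l^{3n-4}+w_i^{3n-4}\bigr)
\le3C_0^4\sum_kw_k^{3n-4}.
\]
For the other integral, H\"older's inequality gives $a^3\le(C_0\varepsilon)^2\sum_kw_k^{3n-3}|\phi_k|$, and \eqref{eq:hyp} gives $\varepsilon w_k\le2C_0$. Therefore
\[
\int a^3\,d\mu\le C_0^3\,\varepsilon\sum_kw_k^{3n-3}\le2C_0^4\sum_kw_k^{3n-4}.\qedhere
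\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
In both regimes $R_t\ge B^{jd}$ for large $j$. Take
\begin{equation}\label{eq:scale}
\mu=\mu_t,\qquad\phi_k=R_t^{-1/2}\psi_{j,k},\qquad\varepsilon=(B^{jd}/R_t)^{1/2}.
\end{equation}
As $f$ is bounded, \eqref{eq:needlet} gives \eqref{eq:hyp} with $C_0$ independent of $j$. Here $F=R_t^{-n/2}U_j$ and $m_k=R_t^{1/2}\beta_{j,k}$. Theorem \ref{thm:lyap} and \eqref{eq:besov} with $p=3n-4$ yield
\begin{equation}\label{eq:master}
d_W(\widetilde U_j,Z)\lesssim\sigma^{-3}B^{jd}\bigl(1+\theta_j^{(3n-4)/2}\bigr).
\end{equation}
We have $\E D_xF=n\sum_km_k^{n-1}\phi_k(x)$ and $D^nF=n!\sum_k\phi_k^{\otimes n}$. Keeping the terms $p=1$ and $p=n$ in \eqref{eq:fock} and using $\inf f>0$, we find
\begin{equation}\label{eq:var}
\sigma^2\gtrsim R_t^{n-1}\norm{\chi_j}^2_{L^2(\M)}+\norm{h_j}^2_{L^2(\M^n)}.
\end{equation}

In case (i), condition \eqref{N} gives $\sigma^2\gtrsim B^{jd}\theta_j^{n-1}$. The right side of \eqref{eq:master} is then at most a constant times $(B^{jd}\theta_j)^{-1/2}=R_t^{-1/2}B^{js}$. The assertion about even $n$ is Lemma \ref{lem:first}.

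In case (ii), Lemma \ref{lem:top} gives $\sigma^2\gtrsim B^{jd}$, and the right side of \eqref{eq:master} is at most a constant times $B^{-jd/2}$. Both bounds tend to zero.
\end{proof}

\begin{remark}[Orders one and two]\label{rem:low}
For $n=2$, both rates hold without the Besov assumption, with \eqref{N} still assumed in (i). Indeed, $\E(S_{k,1}-m_k)^4=3(\int\phi_k^2d\mu)^2+\int\phi_k^4d\mu\le C$. So \eqref{eq:diff} and \eqref{eq:det} remain true with $a=|\sum_km_k\phi_k|+\sum_k|\phi_k|$. Both $a$ and $\int\kappa(\cdot,y)\mu(dy)$ are bounded by constants, so the right side of \eqref{eq:det} is at most $C\int a^2d\mu\le C(\sigma^2+K)$. Since $\sigma^2\gtrsim B^{jd}$, we get $d_W(\widetilde U_j,Z)\lesssim\sigma^{-1}$, which gives both rates.

For $n=1$, $T$ is deterministic and \eqref{eq:two} gives $d_W(\widetilde U_j,Z)\le C_0\varepsilon/\sigma$. Under \eqref{N} this is $O(R_t^{-1/2})$, which implies both rates.
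\end{remark}

\section{Comparisons with other results and counterexamples}\label{sec:comp}

The field $V$ in \eqref{eq:ibp} plays the role of $-DL^{-1}F$ in \cite{PSTU}. Because it is explicit, we need neither Mehler's formula, as in \cite{LPS}, nor the Clark--Ocone formula, as in \cite{Tr}. Quoting a second-order Poincar\'e inequality in place of Steps 1 and 2 would bring in that machinery, and would still leave the moment estimate, the summations and the variance bounds to be done.

We now justify Remark \ref{rem:hyp}. All the densities below are bounded and bounded away from zero, and $\mathbb T^d=(\R/2\pi\mathbb Z)^d$.

\subsection{Part (i) fails without (N)}
Let $n,d\ge2$ and suppose that $\chi_j=0$ for all $j$. Fix $j$ large, so that $h_j\ne0$ by Lemma \ref{lem:top}. As $R_t\to\infty$, the degenerate statistic $\widetilde U_j$ converges in law to a nonzero multiple Wiener integral of order at least two \cite{DM}. Such a variable is not Gaussian \cite[Corollary 5.2.11]{NP}. Thus $d_W(\widetilde U_j,Z)$ stays away from zero, while $R_t^{-1/2}B^{js}\to0$. We can therefore choose $t(j)$ so that $\theta_j\ge j$ and $d_W(\widetilde U_j,Z)\ge jR_t^{-1/2}B^{js}$.

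The uniform density, which lies in every Besov space, has $\chi_j=0$. For odd $n\ge3$ this can happen even when \eqref{eq:besov} is two-sided for every $p$. On $\mathbb T^d$, take $B=2$, a window with $b(1)=1$, and equal weights on the grid $2^{-j-2}\pi\mathbb Z^d$. For $s>0$ and small $\eta>0$, let
\[
f(x)=(2\pi)^{-d}\Bigl(1+\eta\sum_{i\ge0}2^{-is}\cos(2^ix_1)\Bigr)\in\mathcal B^s_{\infty,\infty}.
\]
Then $\beta_{j,k}=c\,2^{-j(s+d/2)}\cos(2^j(\xi_{j,k})_1)$ with $c>0$, and the cosine is $\pm1$ at a quarter of the grid points. So \eqref{eq:besov} is two-sided. Since $n-1$ is even, $\chi_j$ is invariant under translations by $2^{-j}\pi\mathbb Z^d$, and its frequencies lie in $2^{j+1}\mathbb Z^d$. They also satisfy $2^{j-1}<|\omega|<2^{j+1}$. Hence $\chi_j=0$.

\subsection{The statistic can vanish without (W)}
On $\mathbb T^d$, use equal weights on a regular grid with more than $nB^{j+1}$ points in each direction. The Fourier coefficient of $h_j$ at $(\omega_1,\dots,\omega_n)$ is a multiple of
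\[
\prod_{i=1}^nb(B^{-j}|\omega_i|)\sum_ke^{-\mathrm i\langle\omega_1+\dots+\omega_n,\,\xi_{j,k}\rangle}.
\]
When the product is nonzero, the sum vanishes unless $\omega_1+\dots+\omega_n=0$. So if \eqref{W} fails, then $U_j=0$ and $\widetilde U_j$ is undefined. This occurs for $n=1$, and for $d=1$, $n=3$, $B\le\sqrt2$.

\subsection{Part (ii) fails for small $r$}
Take $n=4$, $c_0=1/\operatorname{vol}(\M)$ and, for a small fixed $\eta>0$,
\[
f=c_0+\eta\sum_{i\text{ even}}B^{-3id/2}\psi_{i,1}\in\mathcal B^{3d/2}_{2,\infty}.
\]
Note that $\sup|f-c_0|\le C\eta$. Put $m=B^{jd/3}$ and $R_t=m^{11}$. Then $\theta_j=m^{-1}$, so we are in the regime of (ii). We show that $d_W(\widetilde U_j,Z)\gtrsim B^{-2jd/5}$ along even $j$.

In the notation \eqref{eq:scale}, $\varepsilon=m^{-4}$ and $m_k=\eta m\gamma_k$, where $\gamma_k=\int\psi_{j,1}\psi_{j,k}\,dx$. Here $\sum_k|\gamma_k|\lesssim1$ and $\gamma_1\gtrsim1$. The chaos expansion \cite{RS} is
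\[
F-\E F=J_1+\dots+J_4,\qquad J_p=\binom4p\sum_km_k^{4-p}I_p(\phi_k^{\otimes p}).
\]
The isometry gives $\norm{J_3}_2+\norm{J_4}_2\lesssim m^{3/2}$. The variables $I_1(\phi_k)$ and $I_2(\phi_k^{\otimes2})=I_1(\phi_k)^2-\sum_{x\in N_t}\phi_k(x)^2$ have bounded moments of each order, because each cumulant $\int\phi_k^i\,d\mu$, $i\ge2$, is bounded. Thus $\norm{J_1}_\nu\lesssim m^3$ and $\norm{J_2}_\nu\lesssim m^2$ for each finite $\nu$.

Write $J_1=I_1(v)$ with $v=4\sum_km_k^3\phi_k$. For $\eta$ small,
\[
\int v\phi_1\,d\mu=4\eta^3m^3\Bigl(c_0\sum_k\gamma_k^4+O(\eta)\Bigr)\gtrsim m^3 .
\]
It follows that $\sigma\asymp m^3$ and $\E[J_1^2J_2]=12\sum_km_k^2(\int v\phi_k\,d\mu)^2\gtrsim m^8$. Also $|\E J_1^3|=|\int v^3d\mu|\lesssim\varepsilon m^9=m^5$, and the other terms of $\E(J_1+J_2)^3$ are $O(m^7)$. So $Y=(J_1+J_2)/\sigma$ has bounded moments of each order and $\E Y^3\gtrsim m^{-1}$.

For any coupling of $Y$ and $Z$, H\"older's inequality gives $\E Y^3=\E[Y^3-Z^3]\lesssim(\E|Y-Z|)^{5/6}$. Hence $d_W(Y,Z)\gtrsim m^{-6/5}$. Since $\norm{\widetilde U_j-Y}_2\lesssim m^{-3/2}$, we conclude that $d_W(\widetilde U_j,Z)\gtrsim m^{-6/5}=B^{-2jd/5}$. Some restriction on $r$ is therefore needed, although we do not claim that $3n-4$ is the best threshold.

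\section{Auxiliary results}\label{sec:aux}

\begin{lemma}\label{lem:mom}
In the setting of Theorem \ref{thm:lyap}, $\norm{S_{k,p}}_4\le C\,p!\,w_k^p$ for all $p\ge0$, where $C$ depends only on $C_0$.
\end{lemma}

\begin{proof}
Let $P(z)=\prod_{x\in N}(1+z\phi_k(x))=\sum_pS_{k,p}z^p/p!$. By \eqref{eq:hyp}, $|\phi_k|\le C_0$ and $\int\phi_k^2\,d\mu\le C_0^2$. For complex $\zeta$ with $|\zeta|\le C_0$, we have $|1+\zeta|^4\le1+4\operatorname{Re}\zeta+C|\zeta|^2$. Conditioning on the number of points, we get, for $|z|=1/w_k$,
\[
\E|P(z)|^4=\exp\int\bigl(|1+z\phi_k|^4-1\bigr)d\mu\le\exp\bigl(4|zm_k|+CC_0^2|z|^2\bigr)\le e^{4+CC_0^2}.
\]
Cauchy's formula on this circle and Minkowski's inequality finish the proof.
\end{proof}

\begin{lemma}\label{lem:first}
If $n$ is even, $f\in\besov$ with $r\ge2$, and $\sum_k\beta_{j,k}^2\gtrsim B^{-2js}$, then \eqref{N} holds.
\end{lemma}

\begin{proof}
Since $\chi_j$ is orthogonal to $\mathcal H_{j-1}$, the Jensen and Cauchy--Schwarz inequalities give
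\[
K_j^{1-n/2}\Bigl(\sum_k\beta_{j,k}^2\Bigr)^{n/2}\le\sum_k\beta_{j,k}^n=\int_\M\chi_jf\,dx\le\norm{\chi_j}_{L^2(\M)}E_{j-1}(f,2).
\]
Hence $\norm{\chi_j}_{L^2(\M)}\gtrsim B^{jd(1-n/2)}B^{-j(n-1)s}$, which is \eqref{N}.
\end{proof}

\begin{lemma}\label{lem:top}
If $n\ge2$ and \eqref{W} holds, then $\norm{h_j}^2_{L^2(\M^n)}\gtrsim B^{jd}$.
\end{lemma}

\begin{proof}
Norms and inner products are taken with respect to the volume measure. We have $\norm{h_j}^2=\sum_{k,l}\langle\psi_{j,k},\psi_{j,l}\rangle^n$. For even $n$ all terms are nonnegative, and the diagonal terms give the claim.

For odd $n$ we test $h_j$ against its continuous analogue, a standard device for positive definite kernels. Let $G=\int_\M\Psi_j(\cdot,z)^{\otimes n}dz$ and $\alpha_j(x)=\int_\M A_j(x,z)^n\,dz$. Then
\[
\langle h_j,G\rangle=\sum_k\lambda_{j,k}^{n/2}\alpha_j(\xi_{j,k}),\qquad\norm{G}^2=\int_\M\alpha_j(x)\,dx .
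\]
By \eqref{eq:loc}, the region $d_\M(x,z)>\rho B^{-j}$ contributes at most $C/\rho$ in absolute value to $B^{-jd(n-1)}\alpha_j(x)$. On its complement, substitute $z=\exp_x(B^{-j}v)$ and use \eqref{eq:weyl}. Letting $j\to\infty$ and then $\rho\to\infty$, we find that $B^{-jd(n-1)}\alpha_j(x)$ converges, uniformly in $x$, to
\[
\int_{\R^d}\Phi^n\,dv=(2\pi)^{-d(n-1)}\int b^2(|\omega_1+\dots+\omega_{n-1}|)\prod_{i=1}^{n-1}b^2(|\omega_i|)\,d\omega_i .
\]
This number is positive by \eqref{W} and the continuity of $b$. So $\alpha_j\asymp B^{jd(n-1)}$ uniformly, and
\[
\norm{h_j}\ge\frac{\langle h_j,G\rangle}{\norm{G}}\gtrsim B^{jd(1-n/2)}B^{jd(n-1)/2}=B^{jd/2}.\qedhere
\]
\end{proof}

\end{document}
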